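# BEYOND THE ORDER CONDITION: HOLONOMIC NOISE AND THE REACH OF SYNTHETIC INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $p$ treatments share $q$ latent confounders, removing the factor directions leaves $p-q$ synthetic instruments. Existing theory uses them to identify responses with fewer than $p-q$ active treatments, in keeping with the classical order condition. We ask whether that condition is necessary. Call a noise law *holonomic* if its moment generating function solves a linear differential equation with polynomial coefficients. For independent treatment noise and almost every loading matrix, we prove that all polynomial responses on a set of treatments are identified if and only if at most $p-q$ of those treatments have holonomic noise. The distinction persists nonparametrically. With Gaussian confounders and noise density proportional to $\exp(-|x|^\gamma)$, the order condition is necessary when $\gamma$ is rational. When $\gamma$ is irrational and $2\le q\le p-3$, one inactive treatment suffices to identify any square-integrable response, even if we do not know which treatment it is. The resulting bound of $p-1$ active treatments is optimal. A kernel moment estimator is root-$n$ consistent for identified polynomial classes and consistent in the nonparametric case.

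## 1 Introduction

Observational studies often record many treatments, and an unmeasured cause of several of them may also drive the outcome. Dependence among the treatments carries information about such a cause (Wang & Blei, 2019), but does not determine the causal effects (D'Amour, 2019).

A leading remedy assumes that enough treatments are inactive. With $p$ confounded treatments and $q$ confounders, Miao et al. (2023) allow $(p-q)/2$ active treatments in an otherwise unrestricted outcome model. Tang et al. (2026) project out the factor directions to obtain $p-q$ *synthetic instruments*, and treat linear and prespecified nonlinear responses. Anonymous (2026) extends this construction to nonparametric responses. In its Gaussian model, each fixed response of polynomial growth with fewer than $p-q$ active treatments is identified for almost every loading matrix. That paper makes no claim about larger supports.

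The bound resembles the order condition, which requires at least as many instruments as endogenous variables. For jointly Gaussian variables this condition is necessary (Newey & Powell, 2003). In general, dimension does not govern injectivity, as abstract genericity arguments show (Chen et al., 2014; Loh, 2023; see also Andrews, 2017). Those arguments do not respect a factor model, and Loh (2019) points to the need for sufficient conditions when the instrument has lower dimension than the regressor.

For linear effects, non-Gaussianity can replace instruments (Reiersøl, 1950; Lewbel et al., 2024). Similarly, the mean of three or more i.i.d. observations has constant regression on the residuals only in the Gaussian case (Kagan et al., 1973). One might therefore expect Gaussianity to be the dividing line for nonlinear responses too. It is not: Laplace, gamma, uniform and finite Gaussian-mixture noise all obey the order condition. What these laws share is a linear differential equation.

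Our contributions are:

(1) **An exact order condition.** For polynomial responses, only treatments with holonomic noise count against the $p-q$ instruments. Even these count only when the response has high enough degree in them.

(2) **Nonparametric identification.** For an explicit class of positive noise densities, we raise the number of active treatments from $p-q-1$ to the optimal $p-1$. The support is unknown, and one null set of loadings serves for all square-integrable responses.

(3) **Statistical guarantees.** A kernel moment estimator recovers the response from estimated instruments, without knowledge of the noise densities.

## 2 Problem Setup and Preliminaries

### 2.1 Factor model and synthetic instruments

We use the model of Anonymous (2026):
$$X=\Lambda U+\epsilon,\qquad Y=h_0(X)+u_0,\qquad U\perp\epsilon,\qquad E(u_0\mid\epsilon)=0. \tag{1}$$
Here $\Lambda\in\mathbb R^{p\times q}$, $1\le q<p$, $\mathrm{Cov}(U)=I_q$, and $h_0(X)$ and $u_0$ are square integrable. Let $\mathcal L=\mathrm{col}(\Lambda)$, and let $P_\perp$ be the orthogonal projector onto $\mathcal L^\perp$. The synthetic instrument is $Z=P_\perp X=P_\perp\epsilon$. With
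$$Th=E\{h(X)\mid Z\},\qquad r=E(Y\mid Z),$$
the model gives $Th_0=r$. Write $T_S$ for the restriction of $T$ to $L_2(P_{X_S})$.

We call a class of responses *identified* if $T$ is injective on it. Our negative results concern this moment equation. When $p\ge2q+1$, the law of $X$ determines $\mathcal L$ for almost every $\Lambda$ (Anderson & Rubin, 1956). For smaller $p$ we regard $\mathcal L$ as given.

**Assumption 1 (Independent noise).** The coordinates $\epsilon_j$ are independent, with densities $f_j$ and with $M_j(t)=Ee^{t\epsilon_j}$ finite near zero. The confounder $U$ has moments of every order.

Put $f(x)=\prod_jf_j(x_j)$ and $M(t)=\prod_jM_j(t_j)$. Averaging over the confounder defines
$$\bar h(x)=E\,h(x+\Lambda U),\qquad\text{so that}\qquad Th=E\{\bar h(\epsilon)\mid Z\}. \tag{2}$$

### 2.2 Generic loadings

"Almost every $\Lambda$" refers to Lebesgue measure, with the laws of $U$ and $\epsilon$ fixed. We always discard the null set on which some $q$ rows of $\Lambda$ are dependent. Two facts follow.

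- **(F1)** If $|S|\le p-q$, then $t\mapsto t_S$ maps $\mathcal L^\perp$ onto $\mathbb R^S$.
- **(F2)** If $|C|=q+1$, then $\ell_C(x)=\det[x_C,\Lambda_C]$ equals $c^Tx$ for a vector $c\in\mathcal L^\perp$ with support exactly $C$.

Thus $\ell_C(X)$ is a synthetic instrument built from as few treatments as possible.

## 3 Identification Beyond the Order Condition

### 3.1 Differential rank and polynomial responses

Let $m_j$ be the least order of a nonzero homogeneous linear differential equation with polynomial coefficients satisfied by $M_j$. Set $m_j=\infty$ if there is none. We call $m_j$ the *differential rank* of $\epsilon_j$. Finite rank means that $M_j$ is holonomic, or D-finite (Stanley, 1980). Such equations are the transforms of polynomial Stein identities (Azmoodeh et al., 2023). Appendix A.3 verifies the following values.

| Noise law | Differential rank |
|---|---|
| Gaussian, Laplace, gamma | $1$ |
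| Uniform | $2$ |
| Mixture of $K$ distinct Gaussians | $K$ |
| Logistic, Gumbel, hyperbolic secant | $\infty$ |

For a polynomial $h$, define its *effective support*
$$S^*(h)=\{j:\ \deg_{x_j}h\ge m_j\}.$$
Under Gaussian noise this is the usual support. Under logistic noise it is always empty.

**Theorem 1 (Exact order condition).** *Under Assumption 1, the following hold for almost every $\Lambda$.*

*(a) Every nonzero polynomial $h$ with $Th=0$ satisfies $|S^*(h)|>p-q$.*

*(b) For every $S\subseteq\{1,\dots,p\}$, the polynomials in $x_S$ are identified if and only if*
$$\#\{j\in S:\ m_j<\infty\}\le p-q.$$

A treatment with non-holonomic noise is therefore as useful as one known to be inactive. If $q$ treatments have such noise, all polynomials in all $p$ treatments are identified.

The effective support can also replace the usual support in the generic uniqueness result of Anonymous (2026, Corollary 1), with no Gaussian assumption.

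**Corollary 1 (Unknown effective support).** *Under Assumption 1, fix a polynomial $h_0$ with $|S^*(h_0)|<p-q$. For almost every $\Lambda$, it is the only polynomial solution of $Th=r$ with $|S^*(h)|<p-q$.*

This is our only result whose exceptional set depends on $h_0$. The next one shows that, even for holonomic noise, the order condition may begin to matter only at very high degree.

**Proposition 1 (Gaussian location mixtures).** *Under Assumption 1, let each $\epsilon_j$ be a mixture of $K$ Gaussians with distinct means and common variance $D_j$. For almost every $\Lambda$, the least total degree $d^*$ of a nonzero polynomial in $\ker T$ satisfies*
$$K^{\lfloor p/q\rfloor}\le d^*\le qK^{p/q}.$$

### 3.2 One inactive treatment suffices

Injectivity on polynomials does not imply injectivity on $L_2$ (Section 5). For nonparametric responses we use a specific source of infinite rank.

**Assumption 2 (Power cusp).** The confounder is $U\sim N(0,I_q)$, and
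$$f_j(x)=\exp\{-|x/\sigma_j|^\gamma-V_j(x)\},\qquad \gamma>1,\quad\sigma_j>0.$$
Each $V_j$ is smooth, and each of its derivatives has polynomial growth.

Constant $V_j$ gives the exponential-power family, which is Gaussian at $\gamma=2$. Quadratic $V_j$ with large $\gamma$ and $\sigma_j$ gives small perturbations of the Gaussian density with any prescribed finite smoothness. Let
$$\mathcal H_{<p}=\bigcup_{j=1}^pL_2(P_{X_{-j}})$$
be the square-integrable responses with at least one inactive treatment.

**Theorem 2 (Nonparametric dichotomy).** *Let Assumptions 1 and 2 hold, with $2\le q\le p-3$. For almost every $\Lambda$:*

*(a) If $\gamma$ is irrational, $T$ is injective on $\mathcal H_{<p}$.*

*(b) If $\gamma$ is rational and the $V_j$ are constant, $T_S$ is injective if and only if $|S|\le p-q$.*

The dimension requirement holds whenever $q\ge2$ and $p\ge2q+1$. For $q=1$, the order condition already permits $p-1$ treatments.

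The bound $p-1$ cannot be raised. Since $X$ has a density, some bounded $g(X)$ is not a function of $Z$, and $g-Tg$ is a nonzero element of $\ker T$. Part (a) also makes the plurality vote of Anonymous (2026) unanimous: every candidate set that admits a solution returns $h_0$.

**Why does the cusp help?** The Fourier transform of $\exp(-|x|^\gamma)$ has an expansion in the powers $|t|^{-1-k\gamma}$. Terms of degree $N$ in the Taylor series of $\bar h$ contribute a further factor of order $|t|^{-N}$. For irrational $\gamma$ the exponents $N+k\gamma$ never coincide, so the moment equation separates the Taylor coefficients degree by degree. This is similar in spirit to a regression kink design (Card et al., 2015). Here the confounder supplies the required smoothness through (2).

If the response is itself smooth, all treatments may be active. Let $\mathcal O$ denote the smooth functions whose derivatives of every order have polynomial growth.

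**Theorem 3 (No inactive treatment).** *Let Assumptions 1 and 2 hold, with $\gamma$ irrational and $1\le q<p$. For almost every $\Lambda$, each of the following classes is identified:*

*(a) the real-analytic functions in $\mathcal O$;*

*(b) the functions in $\mathcal O$ with no $p$-way interaction, meaning $\partial_1\cdots\partial_ph=0$.*

Class (a) contains feedforward tanh networks of every width and depth.

## 4 Kernel Synthetic-IV Method

### 4.1 Moment criterion

Given $n$ independent observations and an estimate $\widehat P$ of $P_\perp$, define
$$\widehat\Delta(h)^2=\frac1{n^2}\sum_{i,i'}\{Y_i-h(X_i)\}\{Y_{i'}-h(X_{i'})\}\,e^{-\|\widehat P(X_i-X_{i'})\|^2/2}.$$
This is the integrated conditional moment criterion of Bierens (1982), in the kernel form of Zhang et al. (2023). It requires no model for the noise.

### 4.2 Statistical guarantee

**Theorem 4 (Estimation).** *Let Assumption 1 hold and $\|\widehat P-P_\perp\|_{\rm op}=O_p(n^{-1/2})$, where $\widehat P$ may use the same sample.*

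*(a) Let $\mathcal V$ be an identified finite-dimensional space of polynomials containing $h_0$. A minimizer of $\widehat\Delta$ over $\mathcal V$ satisfies $\|\widehat h-h_0\|_2=O_p(n^{-1/2})$.*

*(b) Suppose $\mathcal H_{<p}$ is identified and contains $h_0$. Let $\mathcal G_n\subset\mathcal H_{<p}$ be finite sets of functions bounded by $B_n\ge1$, and let $\alpha_n\downarrow0$ satisfy*
$$\frac{B_n^4\log(2|\mathcal G_n|)}n+\min_{h\in\mathcal G_n}\|h-h_0\|_2^2=o(\alpha_n).$$
*A minimizer of $\widehat\Delta(h)^2+\alpha_nn^{-1}\sum_ih(X_i)^2$ over $\mathcal G_n$ satisfies $\|\widehat h-h_0\|_2=o_p(1)$.*

Root-$n$ estimation of the loading space is standard (Anderson & Amemiya, 1988). In (b), $\mathcal G_n$ may consist of truncated networks with discretized weights and at most $p-1$ inputs. No source or curvature condition is imposed, and no rate is claimed. The constant in (a) depends on the noise law and may be large.

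## 5 Examples

**Ten treatments and two confounders.** These are the dimensions simulated by Anonymous (2026). The table assumes Gaussian $U$, identically distributed noise and generic loadings. Its entries follow from Section 3, Lemma 7 and the logistic example below.

| Noise law | Largest degree up to which all polynomials are identified | Largest size of $S$ with $T_S$ injective |
|---|---|---|
| Gaussian | $0$ | $8$ |
| Two-component location mixture | between $31$ and $63$ | $8$ |
| Exponential power, $\gamma=3/2$ | finite | $8$ |
| Logistic | $\infty$ | $8$ |
| Exponential power, $\gamma=\sqrt2$ | $\infty$ | $9$ |

For the next two examples, take $|S|=p-q+1$ and a nonzero $a\in\mathcal L$ supported on $S$. If $\bar hf$ integrates to zero along lines parallel to $a$, then $Th=0$.

**The degree threshold is attained.** For uniform noise on $[-1,1]$, let $\bar h=\partial_a\prod_{j\in S}(1-x_j^2)$. The corresponding polynomial $h$ lies in $\ker T$ and has degree at most $m_j=2$ in each variable.

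**Infinite rank does not imply completeness.** For logistic noise and Gaussian $U$, let
$$g(x)=\prod_{j\in S}\cosh^2(x_j/2)\;\partial_ae^{-\|x_S\|^2/(2\tau^2)},\qquad \tau>\|\Lambda\|_{\rm op}.$$
Then $gf$ integrates to zero along $a$. The function $g$ is a finite combination of Gaussian densities with covariance $\tau^2I$ and their first derivatives. Replacing this covariance by $\tau^2I-\Lambda_S\Lambda_S^T$ gives a bounded $h\ne0$ with $\bar h=g$. Hence $T_S$ is not injective.

**Exceptional loadings occur.** Take $p=3$, $\Lambda=(1,1,1)^T$ and hyperbolic-secant noise with $M_j(t)=1/\cos t$. On $t_1+t_2+t_3=0$ we have $\sum_j\tan t_j=\prod_j\tan t_j$. By (4) below, $\bar h=x_1+x_2+x_3-x_1x_2x_3$ gives $Th=0$.

## 6 Conclusion

For polynomial responses, the order condition for synthetic instruments applies exactly to the treatments with holonomic noise. For nonparametric responses, an irrational power cusp allows one unknown inactive treatment to compensate for many confounders. Two questions remain open: which noise laws give completeness beyond the order condition, and at what rate the response can then be estimated.

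## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the proofs. No result relies on numerical computation.

## REFERENCES

T. W. Anderson and Y. Amemiya. The asymptotic normal distribution of estimators in factor analysis under general conditions. *Annals of Statistics*, 16, 1988.

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, vol. 5, 1956.

D. W. K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics*, 199, 2017.

Anonymous. Sparse Neural SIV: Learning nonlinear causal relationships with synthetic instruments. Submitted to ICLR 2027, 2026.

E. Azmoodeh, D. Gasbarra, and R. E. Gaunt. On algebraic Stein operators for Gaussian polynomials. *Bernoulli*, 29, 2023.

H. J. Bierens. Consistent model specification tests. *Journal of Econometrics*, 20, 1982.

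D. Card, D. S. Lee, Z. Pei, and A. Weber. Inference on causal effects in a generalized regression kink design. *Econometrica*, 83, 2015.

X. Chen, V. Chernozhukov, S. Lee, and W. K. Newey. Local identification of nonparametric and semiparametric models. *Econometrica*, 82, 2014.

A. D'Amour. On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. *AISTATS*, 2019.

H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

A. Lewbel, S. M. Schennach, and L. Zhang. Identification of a triangular two equation system without instruments. *Journal of Business & Economic Statistics*, 42, 2024.

M. J. Lighthill. *Introduction to Fourier Analysis and Generalised Functions*. Cambridge University Press, 1958.

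L. Lipshitz. The diagonal of a D-finite power series is D-finite. *Journal of Algebra*, 113, 1988.

I. Loh. Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231, 2019.

I. Loh. Genericity of the completeness condition with constrained instruments. *Economics Letters*, 2023.

W. Miao, W. Hu, E. L. Ogburn, and X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association*, 118, 2023.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 2003.

O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18, 1950.

R. P. Stanley. Differentiably finite power series. *European Journal of Combinatorics*, 1, 1980.

D. Tang, D. Kong, and L. Wang. The synthetic instrument: From sparse association to sparse causation. *Journal of the Royal Statistical Society B*, 88, 2026.

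Y. Wang and D. M. Blei. The blessings of multiple causes. *Journal of the American Statistical Association*, 114, 2019.

D. Zeilberger. A holonomic systems approach to special functions identities. *Journal of Computational and Applied Mathematics*, 32, 1990.

R. Zhang, M. Imaizumi, B. Schölkopf, and K. Muandet. Instrumental variable regression via kernel maximum moment loss. *Journal of Causal Inference*, 11, 2023.

## A Proofs for Polynomial Responses

### A.1 Restriction to a generic subspace

The instruments reveal transforms only on $\mathcal L^\perp$. The following lemma shows that a generic restriction preserves linear independence over polynomials. Both identification arguments rest on it.

**Lemma 1 (Generic restriction).** *For $j=1,\dots,k$, let $\mathcal F_j\subset\mathbb R[[t_j]]$ be a countable family of formal power series, linearly independent over $\mathbb R[t_j]$. Let $\mathcal F$ consist of the products with one factor from each family, and let $1\le d<k$. Then $\mathcal F$ is independent over $\mathbb R[t]$. Moreover, for almost every $A\in\mathbb R^{(k-d)\times d}$, the series $F(s,As)$, $F\in\mathcal F$, are independent over $\mathbb R[s_1,\dots,s_d]$.*

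*Proof.* The series $t^\beta F$ are tensor products of families that are independent over $\mathbb R$. This gives the first claim.

For the second, by countability it suffices to fix finitely many distinct pairs $(\beta_i,F_i)$ and show that the series $s^{\beta_i}F_i(s,As)$ are independent over $\mathbb R$ for almost every $A$. Their coefficients form a matrix, with one column for each $i$, whose entries are polynomials in $A$. If some maximal minor is a nonzero polynomial, we are done.

Otherwise the columns are dependent over $\mathbb R(A)$. There are then polynomials $b_i(A)$, not all zero, such that
$$\sum_ib_i(A)\,s^{\beta_i}F_i(s,As)=0$$
identically in $A$, in each homogeneous degree in $s$. Choose $A_0$ with some $b_i(A_0)\ne0$. Introduce $k-d$ new variables $y$ and substitute
$$A=A_0+s_1^{-1}(y-A_0s)\,\mathbf e_1^T,\qquad\text{so that}\qquad As=y.$$
For large $N$, each $P_i(s,y)=s_1^Nb_i(A)$ is a homogeneous polynomial of degree $N$. Working degree by degree, we obtain
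$$\sum_iP_i(s,y)\,s^{\beta_i}F_i(s,y)=0.$$
By the first claim, $\sum_{i:F_i=F}P_i(s,y)s^{\beta_i}=0$ for each $F$. Setting $y=A_0s$ gives $b_i(A_0)=0$ for all $i$, a contradiction. □

### A.2 Rational coordinates and proof of Theorem 1

For a polynomial $h$,
$$\bar h=\sum_\beta\frac{E\{(\Lambda U)^\beta\}}{\beta!}\,\partial^\beta h. \tag{3}$$
On any space defined by finite bounds on the coordinatewise degrees, this map is the identity plus a nilpotent map. It is therefore bijective, and $S^*(\bar h)=S^*(h)$.

We next express constant regression as a differential identity, a device used throughout Kagan et al. (1973). For small $t\in\mathcal L^\perp$,
$$E\{h(X)e^{t^TX}\}=E\{\bar h(\epsilon)e^{t^T\epsilon}\}=\bar h(\partial)M(t). \tag{4}$$
By uniqueness of Laplace transforms, $Th=0$ if and only if (4) vanishes for all such $t$.

If $m_j<\infty$, let $Q_j$ be the leading coefficient of a minimal equation for $M_j$. Otherwise put $Q_j=1$. Let $\kappa$ bound the degrees of all coefficients of these equations. For $m_j<\infty$, repeated differentiation gives
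$$Q_j^kM_j^{(k)}=\sum_{a<m_j}P_{j,k,a}M_j^{(a)},\qquad\deg P_{j,k,a}\le\kappa k. \tag{5}$$
Every polynomial $g$ thus has a finite expansion
$$g(\partial)M=\sum_{a:\ a_j<m_j\text{ for all }j}\phi_a[g](t)\,\partial^aM .$$
The rational functions $\phi_a[g]$ are unique by Lemma 1, and hence linear in $g$. They depend only on $t_{S^*(g)}$, because (5) is needed only in those coordinates. Their denominators divide a power of $Q(t)=\prod_jQ_j(t_j)$. By (F1), $Q$ does not vanish identically on $\mathcal L^\perp$.

**Lemma 2 (Polynomial kernel).** *For almost every $\Lambda$ and every polynomial $h$, $Th=0$ if and only if every $\phi_a[\bar h]$ vanishes on $\mathcal L^\perp$.*

*Proof.* Split $\Lambda$ into its first $p-q$ rows $\Lambda_1$ and last $q$ rows $\Lambda_2$. Then $\mathcal L^\perp=\{(s,As)\}$ with $A=-\Lambda_2^{-T}\Lambda_1^T$. By Fubini's theorem, a null set of $A$ corresponds to a null set of $\Lambda$. Clear denominators in the expansion of (4), and apply Lemma 1 with $\mathcal F_j=\{M_j^{(a)}:a<m_j\}$. □

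*Proof of Theorem 1.* Suppose $Th=0$ and $|S^*(h)|\le p-q$. By Lemma 2 and (F1), every $\phi_a[\bar h]$ vanishes identically. Hence $\bar h(\partial)M=0$ near zero, so $\bar h(\epsilon)=0$ almost surely. Since $\epsilon$ has a density, $\bar h=0$ and therefore $h=0$. This proves (a) and the sufficiency in (b).

Necessity uses the dimension count familiar from the theory of holonomic functions (Lipshitz, 1988; Zeilberger, 1990). Let $S'\subseteq S$ consist of $p-q+1$ indices of finite rank. The polynomials $g$ in $x_{S'}$ of degree at most $d$ in each variable form a space of dimension $(d+1)^{p-q+1}$.

At most $\prod_{j\in S'}m_j$ indices $a$ occur in their expansions. By (5), each $Q^d\phi_a[g]$ is a polynomial of degree at most $\kappa pd$. The restrictions of these polynomials to $\mathcal L^\perp$ therefore lie in a space of dimension $O(d^{p-q})$. For large $d$, they all vanish for some $g\ne0$. The polynomial $h$ in $x_{S'}$ with $\bar h=g$ satisfies $Th=0$. □

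*Proof of Corollary 1.* Let $C$ be a set of size $q+1$ containing some $j\in S^*(h_0)$.

First, some $\phi_a[h_0]$ depends on $t_j$. Suppose not, and write $h_0=\sum_kx_j^kg_k(x_{-j})$. For fixed small $t_{-j}$ away from the poles, the function
$$\sum_kM_j^{(k)}(t_j)\;g_k(\partial)\prod_{l\ne j}M_l(t_l)$$
would be a constant-coefficient combination of $M_j^{(a)}$, $a<m_j$. The derivatives of $M_j$ are independent over $\mathbb R$, since $\epsilon_j$ has a density. Hence $g_k(\partial)\prod_{l\ne j}M_l=0$, and so $g_k=0$, for all $k\ge m_j$. This contradicts $j\in S^*(h_0)$.

Choose $a$ and $t^0$ with $Q(t^0)\ne0$ and $\partial_j\phi_a[h_0](t^0)\ne0$. By (3),
$$\Pi_C(\Lambda)=\det\big[\nabla_C\phi_a[\bar h_0](t^0),\ \Lambda_C\big]$$
is a polynomial in $\Lambda$. Its homogeneous part of degree $q$ is $\det[\nabla_C\phi_a[h_0](t^0),\Lambda_C]$, which is nonzero. Discard the zero sets of these finitely many polynomials.

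Now let $Th=Th_0$ with $|S^*(h)|<p-q$. Choose $C$ of size $q+1$ disjoint from $S^*(h)$, and take $c$ from (F2). By Lemma 2, $\phi_a[\bar h_0]=\phi_a[\bar h]$ on $\mathcal L^\perp$ for all $a$. The right side is constant along $c$, so $c^T\nabla\phi_a[\bar h_0]=0$ on $\mathcal L^\perp$. This function depends only on $t_{S^*(h_0)}$, so it vanishes identically by (F1).

If $C$ met $S^*(h_0)$, this would give $\Pi_C(\Lambda)=0$. Thus $C$ misses both effective supports, and Theorem 1(a) gives $h=h_0$. □

### A.3 Ranks and Gaussian mixtures

For Gaussian, Laplace and gamma laws, $M_j'/M_j$ is rational. For the uniform law on $[-1,1]$, all derivatives of $M_j=\sinh(t)/t$ lie in the span of $e^{\pm t}$ over $\mathbb R(t)$, and $M_j'/M_j$ is not rational.

For a Gaussian mixture, the $K$ component transforms are independent over $\mathbb R(t)$ and have nonzero Wronskian. The derivatives of $M_j$ therefore span the same $K$-dimensional space.

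The logistic, Gumbel and hyperbolic-secant transforms have infinitely many poles. A solution of a linear equation with polynomial coefficients can be singular only at the finitely many zeros of the leading coefficient.

*Proof of Proposition 1.* Write $\epsilon=\mu+G$, where $G\sim N(0,D)$, $D=\mathrm{diag}(D_j)$, and $\mu$ is independent of $G$ and takes $K^p$ values with probabilities $\pi_\mu>0$. Put $\tilde h=E\,h(\cdot+\Lambda U+G)$. As in (3), $h\mapsto\tilde h$ is a degree-preserving bijection. Exponential tilting shows that (4) equals
$$e^{t^TDt/2}\sum_\mu\pi_\mu\,e^{t^T\mu}\,\tilde h(\mu+Dt).$$
For almost every $\Lambda$, no difference of distinct values of $\mu$ lies in $\mathcal L$. The exponentials are then independent over the polynomials on $\mathcal L^\perp$. Hence $Th=0$ if and only if $\tilde h$ vanishes on every set $\mu+D\mathcal L^\perp$.

These sets are the fibres of $x\mapsto\Lambda^TD^{-1}x$ over the points $\xi_\mu=\Lambda^TD^{-1}\mu$. Expanding $\tilde h$ in linear coordinates along the fibres shows that $d^*$ is the least degree of a nonzero polynomial on $\mathbb R^q$ vanishing at all $\xi_\mu$.

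For $d=\lfloor qK^{p/q}\rfloor$ we have $\binom{d+q}q\ge(1+d/q)^q>K^p$, which proves the upper bound.

For the lower bound, give the columns of $\Lambda$ disjoint supports of size $\lfloor p/q\rfloor$ and generic nonzero entries. The $\xi_\mu$ then form a product grid with $K^{\lfloor p/q\rfloor}$ points on each side. No nonzero polynomial of smaller degree vanishes on this grid. Some maximal minor of the corresponding evaluation matrix is therefore a nonzero polynomial in $\Lambda$, and the bound holds almost everywhere. □

## B Proofs for Nonparametric Responses

Rescaling the treatments preserves both $\sigma(Z)$ and null sets of loadings, so we take $\sigma_j=1$. In Lemmas 3, 4 and 6, $\gamma$ is irrational. A smooth function is *flat* at a point if it and all its derivatives vanish there.

### B.1 Fourier expansion at the cusp

Write $(z)_\nu=z(z+1)\cdots(z+\nu-1)$, and define the formal series
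$$G_\nu(s)=\sum_{k\ge1}b_k\,(1+k\gamma)_\nu\,s^k,\qquad b_k=2(-1)^{k+1}\sin\Big(\frac{\pi k\gamma}2\Big)\frac{\Gamma(1+k\gamma)}{k!}.$$

**Lemma 3.** *The series $G_0,G_1,\dots$ are linearly independent over $\mathbb R[s]$.*

*Proof.* The polynomial $k\mapsto(1+k\gamma)_\nu$ has degree $\nu$. A nontrivial relation would therefore give polynomials $P_0,\dots,P_I$, not all zero, with $\sum_iP_i(k)b_{k+i}=0$ for all large $k$.

Put $w_k=\Gamma(1+k\gamma)/k!$. Stirling's formula gives $w_{k+i}/w_k\sim\gamma^{i\gamma}k^{i(\gamma-1)}$. Among the nonzero $P_i$, the numbers $\deg P_i+i(\gamma-1)$ are distinct. Let $i^*$ give the largest. Dividing the recurrence by $P_{i^*}(k)w_{k+i^*}$ yields $\sin\{\pi(k+i^*)\gamma/2\}\to0$. This is impossible for irrational $\gamma$. □

**Lemma 4 (Rapid decay forces flatness).** *For all $c\in\mathbb R^{q+1}$ outside a null cone, the following holds. If $g\in C_c^\infty(\mathbb R^{q+1})$ is real and*
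$$I(R)=\int g(y)\,e^{-\sum_l|y_l|^\gamma}\,e^{\mathrm iRc^Ty}\,dy$$
*decays faster than every power of $R$ as $R\to+\infty$, then $g$ is flat at zero.*

*Proof.* Let $\theta$ be a smooth compactly supported cutoff equal to one near zero. We use the following classical fact (Lighthill, 1958, Chapters 3–4). For $\mu\ge0$, the Fourier transform of $\theta(y)|y|^\mu$ differs from
$$-2\,\Gamma(1+\mu)\sin(\pi\mu/2)\,|t|^{-1-\mu}$$
by a function that decays rapidly at infinity, together with all its derivatives.

Subtract $\theta(y)\sum_{k\le K}(-1)^k|y|^{k\gamma}/k!$ from $e^{-|y|^\gamma}$. The remainder has $K$ continuous, rapidly decaying derivatives. Since $K$ is arbitrary, $\varphi(t)=\int e^{\mathrm ity-|y|^\gamma}dy$ has the asymptotic expansions
$$\varphi^{(\nu)}(t)\sim(-t)^{-\nu}|t|^{-1}G_\nu(|t|^{-\gamma}),\qquad|t|\to\infty. \tag{6}$$

Assume all $c_l\ne0$. Write $g(y)=\int\check g(\xi)e^{\mathrm i\xi^Ty}d\xi$ with $\check g$ a Schwartz function, so that
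$$I(R)=\int\check g(\xi)\prod_l\varphi(Rc_l+\xi_l)\,d\xi.$$
Expand the product in $\xi$ to order $N$. On $\|\xi\|\le R\min_l|c_l|/2$, (6) bounds the remainder by a constant times $(\|\xi\|/R)^{N+1}$. The complementary region contributes a rapidly decaying term. Using $\int\check g(\xi)\xi^\alpha d\xi=(-\mathrm i)^{|\alpha|}\partial^\alpha g(0)$, we obtain
$$I(R)\sim\frac{R^{-q-1}}{\prod_l|c_l|}\sum_{N\ge0}\Big(\frac{\mathrm i}R\Big)^N\sum_{|\alpha|=N}\frac{\partial^\alpha g(0)}{\alpha!\,c^\alpha}\prod_lG_{\alpha_l}\big(|c_lR|^{-\gamma}\big).$$

The exponents $N+k\gamma$ are distinct for distinct pairs $(N,k)$, and only finitely many lie below any bound. Rapid decay therefore forces every coefficient to vanish. Thus, for each $N$, the inner sum is zero as a formal series in $s=|c_1R|^{-\gamma}$.

Apply Lemmas 1 and 3 with $d=1$ and $A=(|c_1/c_l|^\gamma)_{l\ge2}$. Outside a null cone of vectors $c$, the products in the inner sum are linearly independent. Hence every $\partial^\alpha g(0)$ vanishes. □

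### B.2 Smoothing by the confounder

Let $h\in L_2(P_X)$ be Borel, and put $\omega=\overline{h^2}$. Since $\int\omega f=\|h\|_2^2$ and $f$ is continuous and positive, $\omega$ is locally integrable. Wherever $\omega(x)<\infty$,
$$\bar h(x+\Lambda v)=E\big\{h(x+\Lambda U)\,e^{v^TU-\|v\|^2/2}\big\}$$
is entire in $v$. In terms of the Hermite polynomials $\mathrm{He}_\alpha$,
$$\partial_v^\alpha\bar h(x+\Lambda v)\big|_{v=0}=E\{h(x+\Lambda U)\,\mathrm{He}_\alpha(U)\}, \tag{7}$$
which has modulus at most $\{\alpha!\,\omega(x)\}^{1/2}$. Completeness of the Hermite polynomials gives, at such $x$,
$$v\mapsto\bar h(x+\Lambda v)\text{ is flat at }0\quad\Longrightarrow\quad h(x+\Lambda u)=0\text{ for almost every }u. \tag{8}$$

Fix $C$ with $|C|=q+1$, and set
$$\mathcal E=\{x:x_C=0\},\qquad W_j=\mathcal L+\mathbb R\mathbf e_j\quad(j\in C).$$
Since $\Lambda_{C\setminus j}$ is invertible, $x\mapsto x_C$ is a bijection from $W_j$ to $\mathbb R^C$. Call its inverse $\iota_j$. Then $\mathbb R^p=\mathcal E\oplus W_j$ and $\mathcal E\oplus\mathcal L=\{\ell_C=0\}$.

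**Lemma 5 (Regularity along $W_j$).** *Let $j\in C$, and let $h\in L_2(P_X)$ be a Borel function that does not depend on $x_j$.*

*(i) For $d\in W_j$, $\bar h$ is smooth on almost every line parallel to $d$, and $\partial_d^N\bar h\in L_2(f)$ for all $N$.*

*(ii) For almost every $w\in\mathcal E$, $y\mapsto\bar h(w+\iota_jy)$ is smooth. The supremum of any of its derivatives over a bounded set is locally integrable in $w$.*

*Proof.* Neither $\bar h$ nor $\omega$ depends on $x_j$, so only directions in $\mathcal L$ matter. Part (i) follows from (7).

For (ii), Jensen's inequality bounds $\int_{\|b\|\le1}e^{b^Tu-\|b\|^2/2}db$ below by a positive constant, uniformly in $u$. Hence $\omega(x)\le C_0\int_{\|b\|\le1}\omega(x+\Lambda b)\,db$ for a constant $C_0$, and
$$\sup_{\|v\|\le r_0}\omega(w+\Lambda v)\le C_0\int_{\|v\|\le r_0+1}\omega(w+\Lambda v)\,dv.$$
The right side is locally integrable on $\mathcal E$, because $\omega$ is locally integrable on $\mathcal E\oplus\mathcal L\oplus\mathbb R\mathbf e_j$ and constant along $\mathbf e_j$. Now apply (7). □

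### B.3 Vanishing on hyperplanes

**Lemma 6.** *For almost every $\Lambda$, the following hold for every $C$ of size $q+1$ and every $h$ with $Th=0$.*

*(i) If $h=\sum_{j\in C}h_j$, with each $h_j$ as in Lemma 5, then $h=0$ almost everywhere on $\{\ell_C=0\}$, for Lebesgue measure on this hyperplane.*

*(ii) If $h\in\mathcal O$, then $h$ is flat at every point of $\{\ell_C=0\}$.*

*Proof.* Let $c$ be the vector in (F2), and let $\lambda_j$ denote row $j$ of $\Lambda$ written as a column. For $j\in C$ we have $c_{C\setminus j}/c_j=-\Lambda_{C\setminus j}^{-T}\lambda_j$. Hence $c_C$ avoids the cone of Lemma 4 for almost every $\Lambda$. We test $Th=0$ against an oscillating function of $Z$ and show that only points near $\mathcal E$ contribute.

*Step 1: the test function.* Fix $j_0\in C$, and let $\pi$ project onto $\mathcal E$ along $W_{j_0}$. Let $\mathcal E^\circ$ consist of the points of $\mathcal E$ at which $\ell_{C'}\ne0$ for every other set $C'$ of size $q+1$. By (F2), $\mathcal E^\circ$ is open and has full measure in $\mathcal E$. Taking $C'=(C\setminus j_0)\cup\{l\}$ shows that $w_l\ne0$ for $w\in\mathcal E^\circ$ and $l\notin C$.

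For a real $\psi_0\in C_c^\infty(\mathcal E^\circ)$, put
$$\psi(x)=\psi_0(\pi x)\,\zeta(\ell_C(x)),$$
where $\zeta\in C_c^\infty(\mathbb R)$ equals one near zero. The pair $(\pi x,\ell_C(x))$ gives linear coordinates on $\mathbb R^p/\mathcal L$. Thus $\psi$ is invariant along $\mathcal L$, has bounded derivatives, and has compact support modulo $\mathcal L$.

Choose the support of $\zeta$ so small that every $|\ell_{C'}|$, $C'\ne C$, is bounded away from zero on $\operatorname{supp}\psi$. Then there is $\delta>0$ such that
$$\max_{l\in C'}|x_l|\ge\delta\qquad\text{for all }x\in\operatorname{supp}\psi\text{ and }C'\ne C. \tag{9}$$
Take $\theta\in C_c^\infty(-\delta,\delta)$ equal to one near zero. The functions
$$\theta_J(x)=\prod_{l\in J}\theta(x_l)\prod_{l\notin J}\{1-\theta(x_l)\},\qquad J\subseteq\{1,\dots,p\},$$
sum to one. Since $\psi(X)e^{\mathrm iR\ell_C(X)}$ is a bounded function of $Z$, (2) gives
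$$0=\sum_J\int\bar h\,\psi\,\theta_J\,f\,e^{\mathrm iR\ell_C}\,dx\qquad\text{for every }R. \tag{10}$$

*Step 2: terms with $J\ne C$.* If $|J|\ge q+1$ and $J\ne C$, then $J$ contains some $C'\ne C$, so the term is zero by (9).

Suppose $|J|\le q$, and consider the summand $\bar h_j$. Since $\Lambda_J$ has full row rank, we can choose $d=\mathbf e_j+\Lambda v$ with $d_J=0$. Then $\ell_C(d)=c_j\ne0$. The factors $f_l$ with $l\in J$ are constant along $d$, and the remaining cusps are removed by $1-\theta$. Hence $\psi\theta_Jf$ is smooth along $d$, with each derivative bounded by a polynomial times $f$.

By Lemma 5(i) and Cauchy–Schwarz, $\partial_d^N(\bar h_j\psi\theta_Jf)$ is integrable for all $N$. Integration by parts along $d$ bounds the term by $O(R^{-N})$. In case (ii), $\bar h\in\mathcal O$, and the same argument applies with $j=j_0$.

*Step 3: the term $J=C$.* By (10), this term also decays rapidly. Put
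$$\rho(x)=f(x)\exp\Big(\sum_{l\in C}|x_l|^\gamma\Big),\qquad\chi=\psi\,\theta_C\,\rho.$$
The function $\rho$ is positive, and smooth wherever $x_l\ne0$ for all $l\notin C$. Hence $\chi$ is smooth. Its support is compact, because $x_C$ and $x$ modulo $\mathcal L$ are bounded there and $\Lambda_C$ is injective.

The term equals $I(R)$ of Lemma 4, with $g(y)$ the integral of $\bar h\chi$ over the slice $\{x_C=y\}$. In case (i),
$$g(y)=\sum_{j\in C}\int_{\mathcal E}(\bar h_j\chi)(w+\iota_jy)\,dw.$$
Lemma 5(ii) permits differentiation under these integrals, so $g\in C_c^\infty$. In case (ii) this is immediate. By Lemma 4, $g$ is flat at zero.

*Step 4: from $g$ to $h$.* When $x_C$ is small, (9) gives $|x_l|\ge\delta$ for all $l\notin C$ on $\operatorname{supp}\psi$. Thus $\chi(x)=\psi_0(\pi x)\rho(x)$ for such $x$. Moreover, $\iota_j(\Lambda_Cv)=\Lambda v$ for every $j\in C$. For small $v$ we therefore have
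$$g(\Lambda_Cv)=\int_{\mathcal E}(\bar h\rho)(w+\Lambda v)\,\psi_0(w)\,dw.$$
Differentiate at $v=0$ and let $\psi_0$ vary. For almost every $w$, the function $v\mapsto(\bar h\rho)(w+\Lambda v)$ is flat at zero. Dividing by $\rho$ preserves flatness. The proof of Lemma 5 shows that $\omega(w)<\infty$ for almost every $w\in\mathcal E$. Hence (8) proves (i).

In case (ii), $g(y)=\int_{\mathcal E}(\bar h\rho)(w+\iota_{j_0}y)\psi_0(w)\,dw$ for all small $y$. Thus $\bar h$ and all its derivatives along $W_{j_0}$ vanish on $\mathcal E^\circ$, and by continuity on $\mathcal E$. Differentiating these identities along $\mathcal E$ shows that $\bar h$ is flat on $\mathcal E$. Since $\partial^\beta\bar h=\overline{\partial^\beta h}$, applying (8) to each $\partial^\beta h$ proves (ii). □

### B.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2(a).* Let $Th_1=Th_2$, where the Borel functions $h_1$ and $h_2$ omit $x_j$ and $x_k$, respectively.

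If $j=k$, choose $C\ni j$. The hyperplane $\{\ell_C=0\}$ is a graph over $x_{-j}$, so Lemma 6(i) gives $h_1=h_2$ almost everywhere.

Suppose $j\ne k$, and let $w$ collect the other coordinates. Since $2\le q\le p-3$, we can choose among them a set $B$ of size $q-2$ and three further indices $l_1,l_2,l_3$. Put $C_i=\{j,k,l_i\}\cup B$. The equation $\ell_{C_i}=0$ reads $x_j=A_i(x_k)$, where $A_i$ is affine with an intercept depending on $w$. Its slope $\kappa_i$ satisfies
$$|\kappa_i|=\frac{|\det\Lambda_{C_i\setminus k}|}{|\det\Lambda_{C_i\setminus j}|}\ne0.$$
As a function of $\lambda_{l_1}$, $\kappa_1$ is a ratio of two nonproportional linear forms, whereas $\kappa_2$ is constant. Hence $|\kappa_1|\ne|\kappa_2|$ for almost every $\Lambda$.

By Lemma 6(i) and Fubini's theorem, for almost every $w$,
$$h_1(\cdot,w)=h_2(A_i(\cdot),w)\quad\text{almost everywhere},\qquad i=1,2,3. \tag{11}$$
The invertible affine maps that preserve $h_1(\cdot,w)$ almost everywhere form a group. By (11), it contains $F=A_2^{-1}A_1$ and $F'=A_3^{-1}A_1$.

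The map $F$ has a unique fixed point $y^*$. Neither $y^*$ nor $A_1$ depends on $w_{l_3}$, while the intercept of $A_3$ is a nonconstant affine function of $w_{l_3}$. Thus $F'y^*\ne y^*$ for almost every $w$, and $F$ and $F'$ do not commute.

Their commutator is a nonzero translation. Conjugating it by powers of $F$ gives arbitrarily small translations, because $|\kappa_1/\kappa_2|\ne1$. A measurable function with arbitrarily small periods is constant almost everywhere. Thus $h_1(\cdot,w)$ is constant, and by (11), $h_2(\cdot,w)$ equals the same constant. Therefore $h_1=h_2$ almost everywhere. □

**Lemma 7 (Sufficiency of the order condition).** *Under Assumption 1, let $U\sim N(0,I_q)$ and let the $f_j$ be positive and continuous. Then $T_S$ is injective whenever $|S|\le p-q$.*

*Proof.* If $T_Sh=0$, independence gives
$$E\{\bar h(\epsilon_S)e^{\mathrm it_S^T\epsilon_S}\}\prod_{l\notin S}M_l(\mathrm it_l)=0,\qquad t\in\mathcal L^\perp.$$
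The product is real analytic on $\mathcal L^\perp$ and equals one at zero, so it is nonzero on a dense set. By continuity and (F1), the first factor vanishes for every $t_S$. Hence $\bar h=0$ almost everywhere. Fubini's theorem and (8) give $h=0$. □

*Proof of Theorem 2(b).* Sufficiency is Lemma 7. For necessity, write $\gamma=a/b$ with integers $a>b\ge1$. The moments $\mu_k=E\epsilon_j^k$ vanish for odd $k$ and equal $\Gamma\{(k+1)/\gamma\}/\Gamma(1/\gamma)$ for even $k$. Hence $\mu_{k+2a}=\{(k+1)/\gamma\}_{2b}\,\mu_k$, which is the differential equation
$$M_j^{(2a)}=\prod_{i=0}^{2b-1}\Big(\frac{t\partial_t+1}\gamma+i\Big)M_j.$$
All ranks are finite. Theorem 1(b) supplies a nonzero polynomial in $\ker T_S$ whenever $|S|>p-q$. □

*Proof of Theorem 3.* Both classes are linear spaces, so let $h$ belong to one of them with $Th=0$. By Lemma 6(ii), $h$ is flat on every hyperplane $\{\ell_C=0\}$. If $h$ is real analytic, it vanishes.

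For (b), suppose a smooth $g$ vanishes on these hyperplanes and $\partial_jg=0$. Every line parallel to $\mathbf e_j$ meets $\{\ell_C=0\}$ when $j\in C$, so $g=0$. Apply this successively to $\partial_2\cdots\partial_ph$, $\partial_3\cdots\partial_ph$, and so on down to $h$. □

## C Proof of the Estimation Theorem

Let $\|\cdot\|_\tau$ be the $L_2$ norm for $\tau\sim N(0,I_p)$, and let $\mathbb E_n$ denote the sample mean. Then
$$\widehat\Delta(h)=\big\|\mathbb E_n[\{Y-h(X)\}e^{\mathrm i\tau^T\widehat PX}]\big\|_\tau .$$
Its population counterpart is
$$\Delta(h)=\big\|E[(h_0-h)(X)\,e^{\mathrm i\tau^TZ}]\big\|_\tau\le\|h-h_0\|_2 .$$
This is a continuous seminorm of $h-h_0$. By Fourier uniqueness, it vanishes exactly when $Th=Th_0$.

For a square-integrable function $g$ of $(X,Y)$, define the seminorm
$$\eta_n(g)=\big\|(\mathbb E_n-E)(g\,e^{\mathrm i\tau^TZ})\big\|_\tau+\|\widehat P-P_\perp\|_{\rm op}\,\mathbb E_n(|g|\,\|X\|).$$
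The inequality $|e^{\mathrm ia}-e^{\mathrm ib}|\le|a-b|$ gives $|\widehat\Delta(h)-\Delta(h)|\le\eta_n\{Y-h(X)\}$. A second-moment calculation gives $\eta_n(g)=O_p(n^{-1/2})$ for each fixed $g$.

*Proof of Theorem 4(a).* Expanding $h-h_0$ in a basis of $\mathcal V$ shows that, uniformly over $\mathcal V$,
$$|\widehat\Delta(h)-\Delta(h)|\le O_p(n^{-1/2})\,(1+\|h-h_0\|_2).$$
Injectivity and finite dimension give $\Delta(h)\ge c_0\|h-h_0\|_2$ for some $c_0>0$. Since $\widehat\Delta(\widehat h)\le\widehat\Delta(h_0)=O_p(n^{-1/2})$,
$$c_0\|\widehat h-h_0\|_2\le O_p(n^{-1/2})\,(1+\|\widehat h-h_0\|_2),$$
which proves the rate. □

*Proof of Theorem 4(b).* For $h\in\mathcal G_n$, the first term of $\eta_n(h)$ has mean at most $B_n/\sqrt n$. It changes by at most $2B_n/n$ when one observation changes. The bounded-differences inequality and a union bound give
$$\max_{h\in\mathcal G_n}|\widehat\Delta(h)-\Delta(h)|=O_p\Big(B_n\sqrt{\log(2|\mathcal G_n|)/n}\Big)=o_p(\alpha_n^{1/2}).$$
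Hoeffding's inequality similarly gives $\max_{\mathcal G_n}|\mathbb E_nh^2-\|h\|_2^2|=o_p(1)$. Comparing $\widehat h$ with the best approximation to $h_0$ in $\mathcal G_n$ yields
$$\widehat\Delta(\widehat h)^2+\alpha_n\mathbb E_n\widehat h^2\le\alpha_n\{\|h_0\|_2^2+o_p(1)\}.$$
Thus $\Delta(\widehat h)=o_p(1)$ and $\|\widehat h\|_2\le\|h_0\|_2+o_p(1)$.

We finish with the usual weak-compactness argument for Tikhonov regularization (Engl et al., 1996). Let $g_n\in\mathcal H_{<p}$ be deterministic, with $\Delta(g_n)\to0$ and $\limsup\|g_n\|_2\le\|h_0\|_2$. Every subsequence has a further subsequence that lies in one closed subspace $L_2(P_{X_{-j}})$ and converges weakly there, say to $g$. Weak lower semicontinuity gives $\Delta(g)=0$, so $g=h_0$ by identification. The norm bound then turns weak convergence into strong convergence, and so $g_n\to h_0$ in $L_2(P_X)$.

Apply this along subsequences on which the two $o_p(1)$ terms tend to zero almost surely. It follows that $\|\widehat h-h_0\|_2=o_p(1)$. □
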